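\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\MEB}{\mathrm{MEB}}
\newcommand{\OVB}{\mathrm{OVB}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The direction of bias in multi-pollutant regressions:\\ correlated errors and random covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

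\begin{abstract}
When an outcome is regressed on noisy measurements of several pollutants, harm done by one pollutant can be attributed to another. Kluger, Lobell and Owen proved that if no pollutant is beneficial, the measurement error bias (MEB) is attenuation plus a nonpositive term. Their theorem needs uncorrelated errors and positive partial correlations between all pollutants. In this paper, we replace both requirements by one weaker condition, which is necessary and sufficient for the conclusion to hold at every noise level. We then show that the condition is needed only for the mean covariance matrices. If the pollutant and error covariances are independent Wishart matrices, the mean MEB has the stated form at every noise level if and only if their means satisfy the condition. This holds exactly, in every dimension, once the degrees of freedom exceed the dimension by an absolute constant. The proof writes the mean reliability matrix as a convex combination of $d+1$ explicit matrices, where $d$ is the number of pollutants. We also obtain a comparison with omitted variable bias for any number of error-prone pollutants, and a finite-sample guarantee for data that mix monitors and proxies.
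\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions about which emissions to restrict depend on knowing which pollutants damage crops and health. The evidence usually comes from regressions in which several concentrations enter through proxies, such as satellite retrievals or the output of a transport model. Pollutants share sources, so their concentrations are correlated. Proxies share inputs, so their errors are correlated too. An investigator seldom knows either set of correlations precisely, yet would like to know in which direction the estimates are likely to be wrong.

The formula for the measurement error bias (MEB) is classical \citep{Gleser,Carroll}. It has long been recognized that error in one regressor can distort the coefficient of another \citep{Garber}, including in pollution studies \citep{Klepper,Zidek}. \citet{Zeger} examine how this transfer depends on the correlation between two pollutants and between their errors. \citet{Dionisio} and \citet{Evangelopoulos} quantify it by simulation. A related literature gives conditions under which adjusting for a mismeasured confounder is better than omitting it \citep{Ogburn,Zhang}.

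The closest earlier result, and the most general sign guarantee we know for several error-prone pollutants, is Theorem 1 of \citet{KLO}, henceforth KLO. It assumes that the errors are classical and uncorrelated, and that every two pollutants have positive partial correlation given all other covariates. When no pollutant is beneficial, it splits the MEB into attenuation and a nonpositive term. KLO point out that both assumptions are restrictive, and they explore other settings by drawing covariance matrices from Wishart distributions. The errors were correlated in every one of their million draws, and the partial correlation assumption held in four. The predicted signs nevertheless prevailed.

In this paper, we prove a sign guarantee for correlated errors and random covariances. Let $V$ be the mean covariance of the pollutants given the controls, and let $\Psi$ be the mean covariance of the errors. We show that the mean MEB has KLO's form at every noise level if and only if $V^{-1}\Psi$ has no positive entry off its diagonal. Fixed covariances are the case of infinitely many degrees of freedom. That case follows from classical facts about $M$-matrices, the tool used by KLO, and already strictly contains their theorem. The main work is for finitely many degrees of freedom. Individual draws may then violate the condition, and they need not be close to their means, because the degrees of freedom need exceed the dimension by only a constant.

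To treat this case we prove a representation of $\E[(S+\Sigma)^{-1}S]$ for independent Wishart matrices with different scale matrices. Related expectations arise in randomized linear algebra, where they have been approximated by a single resolvent \citep{DLLM} or evaluated exactly after reweighting the distribution by a determinant \citep{DBPM}. An approximation does not determine the sign of an entry that may be arbitrarily small. Our representation is exact and needs no reweighting. To our knowledge, the nonnegativity of its weights is new.

Section~\ref{sec:setup} gives the model and the bias formula. Section~\ref{sec:theory} states the main theorems and their consequences. Section~\ref{sec:sim} treats the distribution used in KLO's simulations, and Section~\ref{sec:disc} discusses limitations. The longer proofs are in the appendices.

\section{Setup, notation and bias formulas}\label{sec:setup}

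Let $Y$ be the outcome, $Z\in\R^p$ the controls, $X\in\R^d$ the pollutant concentrations and $W\in\R^d$ their proxies. Let $\beta=(\beta_Z,\beta_X)$ be the slopes, and $\varepsilon$ the residual, of the population least squares regression of $Y$ on $(1,Z,X)$. We assume the following regularity conditions.
\begin{enumerate}[(i)]
\item The first and second sample moments of $(Y,Z,X,W)$ are consistent for their population values.
\item The residual $\varepsilon$ is uncorrelated with $W-X$.
\item We have $X=L+U$ and $W=L+E$, where $U$ and $E$ are uncorrelated with each other and with $(Z,L)$. The covariance matrix of $(Z,L)$ is positive definite.
\end{enumerate}
Condition (iii) is the Berkson--classical mixture model of \citet{Carroll}. Classical error is the case $U=0$. We call pollutant $j$ \emph{null} if $\beta_{X,j}=0$, and \emph{perfectly measured} if $U_j=E_j=0$.

Let $S$ be the covariance of the residual of $L$ after linear regression on $Z$, and let $\Sigma_E=\Cov(E)$. The residual of $W$ has covariance $S+\Sigma_E$, and its covariance with $Y$ is $S\beta_X$. Least squares regression of $Y$ on $(1,Z,W)$ therefore has asymptotic bias
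\begin{equation}\label{eq:meb}
\MEB\equiv\mathrm{plim}\,\hat\beta_X-\beta_X=(\Lambda-I)\beta_X,\qquad \Lambda\equiv(S+\Sigma_E)^{-1}S .
\end{equation}
Following \citet{Gleser}, we call $\Lambda$ the reliability matrix.

We write $\Sigma_E=t\Sigma$, where $t>0$ is the noise level, and allow the covariances to be random. Given $V\succ0$ and $\Psi\succeq0$, let $S$ and $\Sigma$ be independent with
\begin{equation}\label{eq:model}
nS\sim\mathrm{Wishart}_d(V,n),\qquad m\Sigma\sim\mathrm{Wishart}_d(\Psi,m).
\end{equation}
Thus $\E S=V$ and $\E\Sigma=\Psi$. The value $n=\infty$ means $S=V$, and $m=\infty$ means $\Sigma=\Psi$. The randomness may describe variation between study regions or an investigator's uncertainty. For fixed $\beta_X$, the mean MEB is determined by $\bar\Lambda(t)\equiv\E[(S+t\Sigma)^{-1}S]$:
\begin{equation}\label{eq:decomp}
\E[\MEB_j]=-\big(1-\bar\Lambda_{jj}\big)\beta_{X,j}+\sum_{k\ne j}\bar\Lambda_{jk}\beta_{X,k}.
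\end{equation}

\section{Theoretical investigation of the direction of the MEB}\label{sec:theory}

A square matrix is a \emph{$Z$-matrix} if its off-diagonal entries are nonpositive. We use two assumptions, the first of which is KLO's.
\begin{enumerate}[(I)]
\item \emph{No Benefit Assumption:} $\beta_{X,j}\le0$ for every $j$.
\item \emph{Residual Error Covariance (REC) Assumption:} $V^{-1}\Psi$ is a $Z$-matrix.
\end{enumerate}
To interpret (II), let $\gamma_{jl}=-[V^{-1}]_{jl}/[V^{-1}]_{jj}$ be the coefficients for predicting pollutant $j$ from the others under $V$. Apply the same coefficients to the errors. The assumption says that, under $\Psi$, the residual $E_j-\sum_{l\ne j}\gamma_{jl}E_l$ has nonpositive covariance with every other error $E_k$. In this sense the errors are no more positively dependent than the pollutants.

We call a matrix \emph{sign preserving} if all its entries are nonnegative and its diagonal entries are at most $1$. If $\bar\Lambda$ is sign preserving and (I) holds, the first term of \eqref{eq:decomp} is attenuation and the second is nonpositive.

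\subsection{A necessary and sufficient condition for negative MEB}

\begin{theorem}\label{thm:main}
There is an absolute integer constant $n_0\ge4$ with the following property. Let $d\ge1$, $V\succ0$ and $\Psi\succeq0$. Let each of $n$ and $m$ be an integer at least $d+n_0$, or $\infty$. Under Conditions (i)--(iii) and model \eqref{eq:model}, the following are equivalent.
\begin{enumerate}[(a)]
\item The REC Assumption holds.
\item The matrix $\bar\Lambda(t)$ is sign preserving for every $t>0$.
\item For all sufficiently small $t>0$ and all $\beta_X$ satisfying the No Benefit Assumption, every null pollutant has $\E[\MEB_j]\le0$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

To recover KLO's theorem, take $n=m=\infty$, $U=0$, $t=1$ and $\Psi=\mathrm{diag}(a_1,\dots,a_d)$. Positive partial correlations make $V^{-1}$ a $Z$-matrix, so (a) holds. With $\Omega=(V+\Psi)^{-1}$ we have $\Lambda=I-\Omega\Psi$. Hence (b) gives their inequalities $\Omega_{jj}\le1/a_j$ and $\Omega_{jk}\le0$ for $j\ne k$, where the case $a_k=0$ follows by continuity.

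The REC Assumption is strictly weaker than KLO's pair of assumptions. If $V$ and $\Psi$ are equicorrelation matrices with correlations $\rho,r\in[0,1)$, it holds exactly when $r\le\rho$. It also permits negative partial correlations. Let $\Psi$ be the $4\times4$ circulant matrix with first row $(1,0.4,0,0.4)$, and let $V=\Psi+\one\one^\tr$, where $\one$ is a vector of ones. Then $V^{-1}\Psi=I-\one\one^\tr/5.8$ is a $Z$-matrix, while $[V^{-1}]_{13}=(3+1/5.8)/4>0$. Both of KLO's assumptions fail in this example.

\begin{corollary}\label{cor:null}
In the setting of Theorem~\ref{thm:main}, suppose (I) and (II) hold. If pollutant $j$ is null or perfectly measured, then $\E[\MEB_j]\le0$ at every noise level.
\end{corollary}
\begin{proof}
If pollutant $j$ is perfectly measured, column $j$ of $I-\Lambda=(S+\Sigma_E)^{-1}\Sigma_E$ vanishes. So in both cases the first term of \eqref{eq:decomp} is zero. The second is nonpositive.
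\end{proof}

KLO also ask whether it is worse to omit the error-prone pollutants than to use their proxies. Under classical error they prove this for one error-prone pollutant, and they give a counterexample with two, whose coefficients have opposite signs. Under (I) and (II) it is true for any number. Let $\cP$ index the perfectly measured pollutants and $\cQ$ the rest. Dropping $X_\cQ$ gives the coefficients of $X_\cP$ the omitted variable bias $\OVB=S_{\cP\cP}^{-1}S_{\cP\cQ}\beta_{X,\cQ}$.

\begin{corollary}\label{cor:ovb}
In the setting of Corollary~\ref{cor:null}, suppose $\Psi_{\cQ\cQ}\succ0$. Then
\[\E[\OVB_j]\le\E[\MEB_j]\le0\qquad\text{for all } j\in\cP .\]
\end{corollary}
\begin{proof}
Let $\Theta=S_{\cP\cP}^{-1}S_{\cP\cQ}$ and $S'=S_{\cQ\cQ}-S_{\cQ\cP}\Theta$. Solving $(S+t\Sigma)\Lambda=S$ by blocks gives
\begin{equation}\label{eq:blocks}
\Lambda_{\cQ\cQ}=(S'+t\Sigma_{\cQ\cQ})^{-1}S',\qquad \Lambda_{\cP\cQ}=\Theta(I-\Lambda_{\cQ\cQ}).
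\end{equation}
For a Wishart matrix, $\Theta$ is independent of $S'$ and has mean $\bar\Theta=V_{\cP\cP}^{-1}V_{\cP\cQ}$ \citep[Theorem 3.2.10]{Muirhead}. Hence $\E[\MEB_\cP]-\E[\OVB]=-\bar\Theta\bar\Lambda_{\cQ\cQ}\beta_{X,\cQ}$. Applying Theorem~\ref{thm:main} with $n=m=\infty$ and letting $t\to\infty$ in \eqref{eq:blocks} shows that $\bar\Theta$ is entrywise nonnegative. So is $\bar\Lambda_{\cQ\cQ}$, which gives the first inequality. The second is Corollary~\ref{cor:null}.
\end{proof}

\subsection{A representation of the mean reliability matrix}

For a $d\times d$ matrix $M$, define scalars $\chi_k=\chi_k(M)$ and matrices $R_k=R_k(M)$ by
\begin{equation}\label{eq:Rk}
\det(sI+M)=\sum_{k=0}^d\chi_ks^k,\qquad s\,\adj(sI+M)=\sum_{k=0}^dR_ks^k ,
\end{equation}
where $\adj$ is the adjugate. Take $M=V^{-1}\Psi$ with $\Psi\succ0$, so that every $\chi_k$ is positive. For fixed covariances, $\Lambda=(I+tM)^{-1}$ is the average of the matrices $R_k/\chi_k$ with weights proportional to $\chi_kt^{-k}$. The next theorem says that Wishart randomness changes these weights but keeps them nonnegative. It needs no sign assumptions.

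\begin{theorem}\label{thm:mix}
Let $V,\Psi\succ0$, $M=V^{-1}\Psi$ and $t>0$, and let $n,m$ be as in Theorem~\ref{thm:main}. There are $\pi_0,\dots,\pi_d\ge0$ with sum $1$ such that
\begin{equation}\label{eq:mix}
\bar\Lambda(t)=\sum_{k=0}^d\pi_k\,R_k/\chi_k .
\end{equation}
\end{theorem}
\begin{proof} See Appendices~\ref{app:formula}--\ref{app:proofs}. \end{proof}

Theorem~\ref{thm:mix} also applies when the population covariances are fixed and the randomness comes from sampling. Consider an investigator who uses monitor readings where they exist and proxies elsewhere.

\begin{corollary}\label{cor:finite}
Suppose the observations of $(Y,Z,X,W)$ are IID Gaussian, Conditions (ii) and (iii) hold with $U=0$, and $S^{-1}\Sigma_E$ is a $Z$-matrix. Fit one least squares regression that uses $(Z,X)$ for $n+1$ observations and $(Z,W)$ for $m+1$ others, with a separate intercept for each group. If $n,m\ge p+d+n_0$, then $\E\hat\beta_X=\Lambda^*\beta_X$ for a sign preserving matrix $\Lambda^*$ that does not depend on $\beta$.
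\end{corollary}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

\section{Investigation of a simulation design}\label{sec:sim}

After the four non-pollutant controls are regressed out, the covariances in KLO's simulations follow \eqref{eq:model} with
\begin{equation}\label{eq:design}
V=(1-\rho)I+\rho\one\one^\tr,\qquad\Psi=\mathrm{diag}(0,1,\dots,1),
\end{equation}
where $d=n=6$, $m=10$ and $\rho=1/5$. Theorem~\ref{thm:main} does not reach $n=d$, but for this design symmetry makes the constant $n_0$ unnecessary.

\begin{proposition}\label{prop:design}
Under \eqref{eq:design}, let $0\le\rho<1$, $n\ge d\ge2$ and $m\ge d+1$, with $n,m$ finite. Then $\bar\Lambda(t)$ is sign preserving for every $t>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

KLO draw $\beta_X$ independently of the covariances. Under their simulation distribution, the mean MEB of the null and perfectly measured pollutants is therefore nonpositive, although almost no draw meets the assumptions of their theorem.

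\section{Discussion}\label{sec:disc}

Our results have three main limitations. First, the constant $n_0$ comes from a compactness argument, and we have not computed it. It does not depend on $d$, $V$, $\Psi$ or $t$, and it plays no role for fixed covariances. We do not know whether Theorem~\ref{thm:mix} holds for all $n,m\ge d$. Second, for random covariances we determine the sign of the mean bias. We do not prove that the bias is negative with probability above one half, which is the summary that KLO report. Third, the results concern linear regression and depend on Condition (ii), which can fail for proxies built by machine learning.

For applications, Theorem~\ref{thm:main} identifies what to check. Under classical error, sites with both monitors and proxies provide estimates of $V$ and $\Psi$, and the relevant diagnostic is the sign pattern of $V^{-1}\Psi$. If its $(j,k)$ entry is positive for some $j\neq k$, then at low noise levels harm from pollutant $k$ alone makes a null pollutant $j$ look beneficial. If no off-diagonal entry is positive and no pollutant is beneficial, the mean bias of a null pollutant can only be toward harm, however noisy the proxies are.

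\appendix

\section{Notation for the appendices}\label{app:notation}

In Appendices~\ref{app:notation}--\ref{app:sign}, $n$ and $m$ are finite and $D=n+m$. Integrals without limits are over $\R$. For $v\in(0,\infty)^D$, let $v_J=\prod_{i\in J}v_i$ and $e_k(v)=\sum_{|J|=k}v_J$, and write $e(v)=(e_0(v),\dots,e_D(v))$. The symbol $\doteq$ means equality up to an additive constant that does not depend on $v$.

Let $H_j$ be a $D\times D$ matrix of independent centered Gaussians. In its first $j$ rows the entries of column $i$ have variance $v_i$, and all other entries have variance $1$. Put $F_j(v)=\E\log(\det H_j)^2$. Dividing column $i$ by $\sqrt{v_i}$ shows that
\begin{equation}\label{eq:flip}
F_n(v)=\log e_D(v)+F_m(1/v).
\end{equation}

For $c\in(0,\infty)^{D+1}$, let $P(\tau)=\sum_{k=0}^Dc_ke^{k\tau}$. For $1\le j\le D-1$ define
\begin{gather*}
P_j=e^{-j\tau}P,\qquad w=P_j^{-1/2},\qquad
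y=\sum_{k<j}(j-k)c_ke^{(k-j)\tau},\qquad z=\sum_{k>j}(k-j)c_ke^{(k-j)\tau},\\
\cY(\tau)=\int_\tau^\infty yw,\qquad \cZ(\tau)=\int_{-\infty}^\tau zw,\qquad
\cL(\tau)=\int_{-\infty}^\tau w,\qquad T=\int w .
\end{gather*}
The dependence on $j$ is suppressed. The function $w$ is log-concave and decays exponentially at both ends. Since $P_j'=z-y$, the quantity
\begin{equation}\label{eq:C}
C\equiv 2/w-\cY-\cZ
\end{equation}
does not depend on $\tau$. We set
\[
\Phi_j(c)=\int_{-\infty}^0w\,(\cZ+C/2)-\int_0^\infty w\,(\cY+C/2),\qquad
\Phi_0(c)=\int\big\{1_{\tau<0}-(c_0/P)^{1/2}\big\}\,d\tau .
\]
Each $\Phi_j$ is unchanged when $c$ is multiplied by a positive constant. The derivatives of $w$, $y$ and $z$ in $c_k$ are at most $w/c_k$, $y/c_k$ and $z/c_k$ in absolute value. So $\Phi_j$ is continuously differentiable, and we may differentiate under the integrals. The same is true of $\Phi_0$.

When $c=e(v)$, let $r_i(\tau)=1/(1+v_ie^\tau)$ and $q_i=1-r_i$. Let $\xi_\tau$ be a sum of independent Bernoulli variables with success probabilities $q_i(\tau)$, so that $\Pr(\xi_\tau=k)=c_ke^{k\tau}/P(\tau)$. Its mean $\mu(\tau)$ satisfies $(\log P_j)'=\mu-j$, its variance is $\mu'=\sum_iq_ir_i$, and
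\begin{equation}\label{eq:third}
|\mu''|=\Big|\sum_iq_ir_i(r_i-q_i)\Big|\le\mu' .
\end{equation}
Thus the variance is a $1$-Lipschitz function of the mean. We write $\sigma_j^2$ for the variance at the point where $\mu=j$.

\section{Formulas for the mean reliability matrix}\label{app:formula}

Here we derive \eqref{eq:mix} with explicit real weights. Their signs are studied in Appendix~\ref{app:sign}.

\subsection{Reduction to an expected log determinant}

A common congruence of $S$ and $\Sigma$ acts on $\Lambda$, $M$ and $R_k$ by the same similarity. Also, $R_k/\chi_k$ does not change when $M$ is rescaled. We may therefore take $\Lambda=(S_1+S_2)^{-1}S_1$, where $S_1\sim\mathrm{Wishart}_d(\mathrm{diag}(v_1,\dots,v_d),n)$ and $S_2\sim\mathrm{Wishart}_d(I,m)$, with $M=\mathrm{diag}(1/v_i)$. Then $R_k/\chi_k$ is diagonal, with entries $\partial\log e_k(v_1,\dots,v_d)/\partial\log v_i$.

Invariance under sign changes of the coordinates shows that $\bar\Lambda$ is diagonal. Writing $S_1$ as a rescaled standard Wishart matrix gives $\Lambda_{ii}=\partial\log\det(S_1+S_2)/\partial\log v_i$. We have $\|\Lambda-I\|\le\|S_1^{-1}\|\|S_2\|$ and $\|\Lambda\|\le\|S_2^{-1}\|\|S_1\|$. So expectation and differentiation commute if $n,m\ge d$ and $\max(n,m)\ge d+2$.

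Now set $v_{d+1}=\dots=v_D=1$. The Gram matrix of the first $d$ columns of $H_n$ has the law of $S_1+S_2$. By Gram--Schmidt, each further column multiplies the Gram determinant by a chi-squared variable whose law does not depend on $v$. Hence
\begin{equation}\label{eq:grad}
\bar\Lambda_{ii}=\frac{\partial F_n}{\partial\log v_i}(v_1,\dots,v_d,1,\dots,1).
\end{equation}

\subsection{Increments of the expected log determinant}

Up to constants, the $F_j$ are partial sums of Lyapunov exponents of Gaussian matrix products \citep{Newman}. \citet{Forrester} evaluates their complex analogues, and the case $F_1$ below is a form of the formula of \citet{Kargin}. We derive the expressions that we need.

\begin{lemma}\label{lem:incr}
We have $F_0\doteq0$ and $F_1\doteq\Phi_0(e(v))$. For $1\le j\le D-1$, we have $F_{j+1}-F_{j-1}\doteq\Phi_j(e(v))$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, $F_1\doteq\E\log Q$, where $Q$ is the squared length of the first row of $H_1$. Now use $\log(Q/2)=\int_0^\infty(e^{-s}-e^{-sQ/2})\,ds/s$ and $\E e^{-sQ/2}=\prod_i(1+v_is)^{-1/2}$.

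\emph{Step 1: a random plane.} Let $H$ be a $(D+2)\times D$ Gaussian matrix with a first block of $j+1$ rows of variances $v$, and a second block of $D-j+1$ rows of variance $1$. Let $\cK=\ker H^\tr$. Let the columns of $K$ be an orthonormal basis of this plane, and let $K_1,K_2$ be the two blocks of $K$. Write the eigenvalues of $K_1^\tr K_1=I-K_2^\tr K_2$ as $t_a/(1+t_a)$, where $t_a=e^{\tau_a}$ and $\tau_1>\tau_2$.

Complementary minors of an orthogonal matrix agree up to sign. So the squared determinant of $H$ with two rows deleted is $\det(H^\tr H)$ times the squared minor of $K$ in those rows. Deleting two rows of the first block gives a copy of $H_{j-1}$, and deleting two of the second gives a copy of $H_{j+1}$. The law of $H$ is invariant under rotations within each block. Hence the expected log of a squared $2\times2$ minor of $K_b$ is $\E\log\det(K_b^\tr K_b)$ plus a constant. All these logarithms are integrable, because log determinants of Gaussian matrices are. It follows that
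\begin{equation}\label{eq:tau}
F_{j+1}-F_{j-1}\doteq\E\log\frac{\det K_2^\tr K_2}{\det K_1^\tr K_1}=-\E(\tau_1+\tau_2).
\end{equation}

\emph{Step 2: the density of $(\tau_1,\tau_2)$.} The linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{SW} decomposes Lebesgue measure on $D$-tuples of vectors in $\R^{D+2}$. Up to a constant, their span is uniformly distributed, and within the span the measure is Lebesgue measure weighted by the squared determinant. Apply this to the columns $x_1,\dots,x_D$ of $H$. Relative to the uniform law, $\cK$ has density proportional to
\begin{equation}\label{eq:BP}
\prod_{i=1}^D\big(\text{density of }K^\tr x_i\text{ at }0\big)\cdot\E\big[\det(H^\tr H)\bigm|K^\tr H=0\big],
\end{equation}
where $K$ is now held fixed.

Choose the columns of $K$ to be $(\sqrt{t_a}f_a,g_a)/\sqrt{1+t_a}$ for $a=1,2$, with $f_1,f_2$ orthonormal and $g_1,g_2$ orthonormal. The product in \eqref{eq:BP} is proportional to $\prod_a(1+t_a)^{D/2}P(\tau_a)^{-1/2}$. The space $\cK^\perp$ has an orthonormal basis made of $j-1$ vectors in the first block, $D-j-1$ in the second, and the two vectors $(f_a,-\sqrt{t_a}g_a)/\sqrt{1+t_a}$. Given $K^\tr x_i=0$, the coordinates of $x_i$ in this basis are independent, with respective variances $v_i$, $1$ and $(1+t_a)v_ir_i(\tau_a)$. The mean squared determinant of a matrix with independent centered entries is the permanent of their variances. So the expectation in \eqref{eq:BP} is proportional to $(1+t_1)(1+t_2)\Pi$, where
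\[
\Pi=\sum_{|J|=j+1}v_J\sum_{i,l\in J,\ i\ne l}r_i(\tau_1)r_l(\tau_2).
\]
For a uniform plane, the eigenvalues $\lambda_a=t_a/(1+t_a)$ have density proportional to
\[(\lambda_1-\lambda_2)\prod_a\lambda_a^{(j-2)/2}(1-\lambda_a)^{(D-j-2)/2}\]
\citep[Theorem 3.3.4]{Muirhead}. Since $d\lambda_a=t_a(1+t_a)^{-2}d\tau_a$, the powers of $1+t_a$ cancel. The density of $(\tau_1,\tau_2)$ is therefore proportional to $w(\tau_1)w(\tau_2)(t_1-t_2)\Pi$.

\emph{Step 3: the marginals.} Let $\Gamma=\sum_{|J|=j}v_J\sum_{l\in J}r_l$. For every $J$ of size $j$ we have $\mu-j=\sum_{i\notin J}q_i-\sum_{i\in J}r_i$. Substituting this and using $q_i=v_ie^\tau r_i$ gives
\[
(\mu(\tau_1)-j)\Gamma(\tau_2)-(\mu(\tau_2)-j)\Gamma(\tau_1)=(t_1-t_2)\Pi .
\]
Because $(\mu-j)w=-2w'$, the density on $\tau_1>\tau_2$ equals
\[\kappa\big\{w'(\tau_2)\,(\Gamma w)(\tau_1)-w'(\tau_1)\,(\Gamma w)(\tau_2)\big\}\]
for a constant $\kappa$. Let $u=\sum_{k\ge j}c_ke^{(k-j)\tau}$, so that $u'=z$ and $uw^2=\Pr(\xi_\tau\ge j)$. Differentiating this probability one Bernoulli variable at a time gives $(uw^2)'=\Gamma w^2$. Thus $\Gamma w=zw+2uw'$, and $\int_{-\infty}^\tau\Gamma w=2uw-\cZ$. The density of $\tau_1$ is then
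\[\kappa\{\Gamma w^2-w'(2uw-\cZ)\}=\kappa(w\cZ)'.\]
Comparing leading exponentials shows that $w\cZ\to2$ as $\tau\to\infty$, so $\kappa=1/2$. In the same way $\int_\tau^\infty\Gamma w=2(P_j-u)w-\cY$, and $\tau_2$ has density $-(w\cY)'/2$. Hence
\begin{equation}\label{eq:probs}
\Pr(\tau_1\le\tau)=\tfrac12w\cZ,\qquad\Pr(\tau_2>\tau)=\tfrac12w\cY,\qquad\Pr(\tau_2\le\tau<\tau_1)=\tfrac12wC .
\end{equation}
In particular $C>0$. The expected number of the $\tau_a$ below $\tau$ is $w(\cZ+C/2)$, and the expected number above is $w(\cY+C/2)$. So $-\E(\tau_1+\tau_2)=\Phi_j$, and \eqref{eq:tau} completes the proof.
\end{proof}

\subsection{The weights}

We now use the elementary symmetric polynomials as coordinates, as \citet{JM} do for entropy and subentropy. Let $\mathcal J_n=\{n-1,n-3,\dots\}\cap[0,\infty)$ and
\[
\cF_n(c)=\log c_0+\sum_{j\in\mathcal J_n}\Phi_j(c),\qquad G_{n,k}(v)=\frac{\partial\cF_n}{\partial c_k}(e(v)).
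\]
By Lemma~\ref{lem:incr}, $F_n(v)\doteq\cF_n(e(v))$. Since $\cF_n(\lambda c)=\log\lambda+\cF_n(c)$, we have $\sum_ke_k(v)G_{n,k}(v)=1$. Also $e_k(v_1,\dots,v_d,1,\dots,1)=\sum_l\binom{D-d}{k-l}e_l(v_1,\dots,v_d)$. So \eqref{eq:grad} and the chain rule give \eqref{eq:mix} with
\begin{equation}\label{eq:pi}
\pi_l=e_l(v_1,\dots,v_d)\sum_k\binom{D-d}{k-l}G_{n,k}(v_1,\dots,v_d,1,\dots,1),\qquad\sum_l\pi_l=1 .
\end{equation}

By \eqref{eq:flip}, $\cF_n(c_0,\dots,c_D)-\cF_m(c_D,\dots,c_0)$ is constant on $\{\lambda e(v):\lambda>0,\ v\in(0,\infty)^D\}$. Points with distinct $v_i$ are interior to this set and dense in it. Therefore
\begin{equation}\label{eq:mirror}
G_{n,k}(v)=G_{m,D-k}(1/v),
\end{equation}
and it will be enough to study $k\ge n$. For those $k$,
\begin{equation}\label{eq:sum}
G_{n,k}=\sum_{j\in\mathcal J_n}a_{j,k},\qquad a_{j,k}\equiv\partial\Phi_j/\partial c_k .
\end{equation}

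\begin{lemma}\label{lem:deriv}
For $k\ge1$ we have $a_{0,k}>0$. For $1\le j\le D-1$ and $k\ge j$,
\begin{equation}\label{eq:a}
a_{j,k}=\frac14\int e^{(k-j)\tau}w^3B\,d\tau,\qquad B\equiv C+2\cY+y\,(2\cL-T).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear from the definition of $\Phi_0$. For the second, let $\partial$ denote differentiation in $c_k$, and let $h=e^{(k-j)\tau}w^2$. Then $\partial y=0$, $\partial w=-hw/2$ and $\partial\cY=-\frac12\int_\tau^\infty hyw$. Differentiating \eqref{eq:C} and letting $\tau\to-\infty$ gives $\partial C=\frac12\int hyw$. By \eqref{eq:C}, the integrand of $\Phi_j$ is $2\cdot1_{\tau<0}-w\cY-wC/2$. Hence, by Fubini's theorem,
\[
\partial\Phi_j=\frac12\int hw\cY+\frac12\int hyw\cL+\frac C4\int hw-\frac T4\int hyw ,
\]
which is \eqref{eq:a}.
\end{proof}

\section{Nonnegativity of the weights}\label{app:sign}

Throughout this appendix $c=e(v)$. We show that the terms of \eqref{eq:sum} with $j$ far below $k$ are nonnegative, and that the others have a positive sum when $\sigma_n$ is large. By \eqref{eq:a}, the product $c_ka_{j,k}$ is unchanged if we translate $\tau$ or multiply $P$ by a positive constant. In the proofs of the next two lemmas we may thus assume that $\mu(0)=j$ and $P(0)=1$. Then $w\le w(0)=1$ and $c_k=\Pr(\xi_0=k)$.

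\begin{lemma}\label{lem:far}
If $j\ge1$ and $k-j\ge28(1+\sigma_j)$, then $a_{j,k}\ge0$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_j$, $A(\tau)=yw^2=\E(j-\xi_\tau)_+$ and $g=e^{(k-j)\tau}A$. Since $C+2\cY>0$, it suffices to show that $\int gw(2\cL-T)\ge0$.

We first bound the rate at which $A$ decreases. We have $\E(\xi_0-j)^4\le3\sigma^4+\sigma^2$, so H\"older's inequality gives
\[A(0)=\tfrac12\E|\xi_0-j|\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}} .\]
Also $-A'=-\Cov((j-\xi_\tau)_+,\xi_\tau)$ lies in $[0,\mu']$. For $\tau\le0$ we have $\mu'\le\sigma^2+j-\mu$ by \eqref{eq:third}, and $A\ge\max\{A(0),j-\mu\}$. Hence $-A'/A\le\sigma^2/A(0)+1$ there. For $\tau\ge0$, write $-A'/A=-y'/y+\mu-j$. As $y$ is log-convex, $-y'/y$ is at most its value at $0$, which is at most $\sigma^2/A(0)$. In both cases
\begin{equation}\label{eq:hazard}
-A'/A\le4(1+\sigma)+(\mu-j)_+ .
\end{equation}

By \eqref{eq:third}, $\mu'\le e\sigma^2$ on $[-1,1]$. So $w\ge e^{-e/4}>1/2$ for $|\tau|\le1/(1+\sigma)$, and $T\ge1/(1+\sigma)$. Define the quantile $\tau(x)$ by $\cL(\tau(x))=xT$. If $\tau\le\tau(7/8)$ and $\mu(\tau)>j$, log-concavity of $w$ gives $T/8\le\int_\tau^\infty w\le2/(\mu(\tau)-j)$. Thus $\mu-j\le16(1+\sigma)$ on $(-\infty,\tau(7/8)]$. By \eqref{eq:hazard}, $(\log g)'\ge8(1+\sigma)$ on this half-line.

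Since $\tau(3/4)-\tau(1/2)\ge T/4$, it follows that $g(\tau(x))\ge e^2g(\tau(1/2))$ for $x\in[3/4,7/8]$. Also $g(\tau(x))\le g(\tau(1/2))$ for $x\le1/2$. Therefore
\[
\int gw(2\cL-T)=T^2\int_0^1g(\tau(x))(2x-1)\,dx\ge T^2g(\tau(1/2))\Big(\frac{5e^2}{64}-\frac14\Big)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
There is a continuous function $\alpha$ on $[0,\infty)$, positive on $(0,\infty)$, with the following property. Along any sequence of $(D,v,j,k)$ with $k\ge j$, $\sigma_j\to\infty$ and $(k-j)/\sigma_j\to x<\infty$, we have $\sigma_j^2c_ka_{j,k}\to\alpha(x)$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_j$, $\tau=s/\sigma$ and $\eta=(\xi_0-j)/\sigma$, and regard all functions as functions of $s$. Then
\[P_j=\E e^{s\eta},\qquad y/\sigma=\E[(-\eta)_+e^{s\eta}],\qquad z/\sigma=\E[\eta_+e^{s\eta}],\]
and
\begin{equation}\label{eq:scaled}
\sigma^2c_ka_{j,k}=\frac{\sigma c_k}{4}\int e^{(k-j)s/\sigma}w^3B\,ds .
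\end{equation}
Let $\varphi$ be the standard normal density. The local limit theorem for sums of independent Bernoulli variables states that $\max_k|\sigma c_k-\varphi((k-j)/\sigma)|$ is at most an absolute constant divided by $\sigma$ \citep[see][]{Pitman}. So $\sigma c_k\to\varphi(x)$.

\emph{Convergence of the integral.} By \eqref{eq:third}, the second derivative of $\log P_j$ in $s$ lies between $e^{-|s|/\sigma}$ and $e^{|s|/\sigma}$. Hence $P_j\to e^{s^2/2}$ locally uniformly, and $\eta$ converges to a standard normal variable along with its exponential moments. So $w$, $y/\sigma$ and $z/\sigma$ converge locally uniformly to
\[
\hat w(s)=e^{-s^2/4},\qquad\hat y(s)=\int_0^\infty r\varphi(r)e^{-sr}\,dr,\qquad\hat z(s)=\hat y(-s).
\]
Fix $s_1>4e(x+1)$. Once $\sigma\ge s_1$, convexity of $\log P_j$ gives $w\le e^{-s_1|s|/(4e)}$ for $|s|\ge s_1$. Moreover $y/\sigma\le1$ for $s\ge0$, and $z/\sigma\le1$ for $s\le0$. By dominated convergence, $\cY$, $\cZ$, $C$, $\sigma\cL$, $\sigma T$ and $B$ converge locally uniformly to the quantities built in the same way from $\hat w,\hat y,\hat z$. We mark these with hats.

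For the tails of \eqref{eq:scaled}, note that $0\le w(C+2\cY)\le4$ by \eqref{eq:probs}. So $|w^3B|\le4w^2+(\sigma T)(y/\sigma)w^3$. For $s\ge0$ we have $(y/\sigma)w^3\le w$. For $s\le0$ the exponential factor in \eqref{eq:scaled} is at most $1$, and
\[(y/\sigma)w^3=(z/\sigma)w^3+2\,dw/ds\le w+2\,dw/ds .\]
The tails are therefore uniformly small, and \eqref{eq:scaled} converges to the continuous function
\[\alpha(x)=\frac{\varphi(x)}4\int e^{xs}\hat w^3\hat B\,ds .\]

\emph{Positivity of the limit.} The function $2\hat\cL-\hat T$ is odd and has the sign of $s$. So $\hat B>0$ on $[0,\infty)$. On $(-\infty,0)$ we have $\hat B'=\hat y'(2\hat\cL-\hat T)>0$. Next, $\hat\cY(-s)=\hat\cZ(s)$ and \eqref{eq:C} give
\[
\hat w^3\{\hat B(s)+\hat B(-s)\}=4\hat w^2+2\hat w'(2\hat\cL-\hat T)=\{2\hat w(2\hat\cL-\hat T)\}' .
\]
Hence $\int\hat w^3\hat B=0$. It follows that $\hat B$ changes sign exactly once, from negative to positive, at some point $s_0$. For $x>0$,
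\[\int e^{xs}\hat w^3\hat B\,ds=\int(e^{xs}-e^{xs_0})\hat w^3\hat B\,ds>0.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:G}
There is an absolute constant $\sigma_*$ such that $\sigma_n\ge\sigma_*$ implies $G_{n,k}(v)\ge0$ for all $0\le k\le D$.
\end{proposition}
\begin{proof}
Replacing $(n,v)$ by $(m,1/v)$ replaces $\xi_\tau$ by $D-\xi_{-\tau}$, and so preserves the variance in the hypothesis. By \eqref{eq:mirror} we may thus assume $k\ge n$. If the claim fails, there is a sequence of $(D,v,n,k)$ with $k\ge n$, $\sigma\equiv\sigma_n\to\infty$ and $G_{n,k}<0$.

By \eqref{eq:third}, $|\sigma_j^2-\sigma^2|\le n-j\le k-j$ for $1\le j<n$. For large $\sigma$, the inequality $k-j\ge30\sigma$ therefore implies $k-j\ge28(1+\sigma_j)$. By Lemmas~\ref{lem:deriv} and~\ref{lem:far}, every term of \eqref{eq:sum} with $k-j\ge30\sigma$ is nonnegative. So $k-n<30\sigma$, and we may pass to a subsequence with $(k-n)/\sigma\to x_0\in[0,30]$.

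Discard the terms with $k-j>31\sigma$. The remaining indices satisfy $j\ge1$ for large $\sigma$, because $n\ge\sigma^2$. They also satisfy $\sigma_j/\sigma\to1$ uniformly. Lemma~\ref{lem:near} holds along every sequence, so its convergence is uniform over these indices. They are spaced two apart, and hence
\[
\liminf\sigma c_kG_{n,k}\ \ge\ \lim\frac1\sigma\sum_{j\in\mathcal J_n,\ k-j\le31\sigma}\sigma^2c_ka_{j,k}=\frac12\int_{x_0}^{31}\alpha(x)\,dx>0 .
\]
This is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:mix}, Corollary~\ref{cor:finite} and Proposition~\ref{prop:design}}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:mix}}

Take an integer $n_0\ge\max(4,2\sigma_*^2)$, and suppose first that $n$ and $m$ are finite. For $v=(v_1,\dots,v_d,1,\dots,1)$, let $q$ be the common success probability of the last $D-d$ Bernoulli variables at the point where $\mu=n$. The first $d$ variables contribute between $0$ and $d$ to the mean. So $(D-d)q\ge n-d$ and $(D-d)(1-q)\ge m-d$. One of $q$ and $1-q$ is at least $1/2$, and therefore
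\[\sigma_n^2\ge(D-d)q(1-q)\ge n_0/2\ge\sigma_*^2 .\]
By Proposition~\ref{prop:G}, the weights \eqref{eq:pi} are nonnegative.

For infinite $n$ or $m$, take limits of finite values. We have $\|\Lambda-I\|\le t\|S^{-1}\|\|\Sigma\|$, whose second moment stays bounded. So $\bar\Lambda(t)$ converges to its value in the limiting model. The convex hull of the matrices $R_k/\chi_k$ is closed, which completes the proof. \qed

\medskip
The next lemma is a standard fact about $M$-matrices. \citet{CA} interpret such coefficient matrices in terms of spanning forests.

\begin{lemma}\label{lem:M}
If $M$ is a $Z$-matrix with real nonnegative eigenvalues, then every $R_k$ is entrywise nonnegative and has diagonal entries at most $\chi_k$.
\end{lemma}
\begin{proof}
By continuity we may assume the eigenvalues are positive. Then $M$ is a nonsingular $M$-matrix, so each principal submatrix has positive determinant and entrywise nonnegative inverse \citep[Chapter 6]{BP}. Let $M_{-J}$ omit the rows and columns in $J$. Then $\chi_k=\sum_{|J|=k}\det M_{-J}$. Differentiating $\det(sI+M)$ in $M_{li}$ gives
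\[[R_k]_{il}=\sum_{|J|=k-1,\ i,l\notin J}[\adj M_{-J}]_{il}\ge0 .\]
For $l=i$ this equals $\sum_{|J|=k,\,i\in J}\det M_{-J}$, which is at most $\chi_k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Assume (a). If $\Psi\succ0$, then $M=V^{-1}\Psi$ has positive eigenvalues. By Theorem~\ref{thm:mix} and Lemma~\ref{lem:M}, $\bar\Lambda(t)$ is a convex combination of sign preserving matrices, which gives (b). If $\Psi$ is singular, replace it by $\Psi+\delta V$. This replaces $M$ by the $Z$-matrix $M+\delta I$. Let $\delta\downarrow0$, using the bound $\|\Lambda-I\|\le t\|S^{-1}\|\|\Sigma\|$ and dominated convergence.

That (b) implies (c) follows from \eqref{eq:decomp}.

Assume (c). Taking $-\beta_X$ to be a standard basis vector shows that the off-diagonal entries of $\bar\Lambda(t)$ are nonnegative for small $t$. By dominated convergence, as $t\downarrow0$,
\[
\frac{I-\bar\Lambda(t)}t=\E[(S+t\Sigma)^{-1}\Sigma]\to\E[S^{-1}]\Psi=\frac n{n-d-1}V^{-1}\Psi ,
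\]
where the scalar factor is $1$ if $n=\infty$. The limit is a $Z$-matrix, so (a) holds. \qed

\subsection*{Proof of Corollary~\ref{cor:finite}}

Let $V_0$ and $\Psi_0$ be the covariance matrices of $(Z,X)$ and $(Z,W)$, and let $M_0=V_0^{-1}\Psi_0$. The conditional mean of $Y$ is linear in each group, with slope $\beta$ in the first and $M_0^{-1}\beta$ in the second. The centered cross-product matrices of the two groups are independent, with laws $\mathrm{Wishart}(V_0,n)$ and $\mathrm{Wishart}(\Psi_0,m)$. Conditioning on the covariates and applying Theorem~\ref{thm:mix} in dimension $p+d$ gives
\[
\E\hat\beta=\sum_k\pi_k\frac{R^*_k}{\chi_k(M_0)}\beta,\qquad R^*_k=R_k(M_0)+\{\chi_k(M_0)I-R_k(M_0)\}M_0^{-1}.
\]
By \eqref{eq:Rk}, $\sum_kR_k^*s^k=(s+1)\adj(sI+M_0)$. The first $p$ columns of $M_0-I$ vanish, and its lower right block is $M=S^{-1}\Sigma_E$. So the last $d$ rows of $\sum_kR_k^*s^k$ are
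\[\Big[\,0\quad\sum_l(s+1)^{p+l}R_l(M)\Big],\qquad\text{while}\quad\det(sI+M_0)=\sum_l(s+1)^{p+l}\chi_l(M).\]
Compare coefficients of $s^k$ and apply Lemma~\ref{lem:M}. The last $d$ rows of each $R_k^*/\chi_k(M_0)$ consist of a zero block and a sign preserving block, and the result follows. \qed

\subsection*{Proof of Proposition~\ref{prop:design}}

Use \eqref{eq:blocks} with $\cP=\{1\}$. The matrix $nS'$ is Wishart with $n-1$ degrees of freedom and scale $(1-\rho)(I+\rho\one\one^\tr)$. So \eqref{eq:grad} applies to $\bar\Lambda_{\cQ\cQ}$ in dimension $d-1$. It shows that $\bar\Lambda_{\cQ\cQ}$ has an eigenvalue $\lambda_1$ on $\one$ and an eigenvalue $\lambda_0$ on the orthogonal complement. (If $d=2$, set $\lambda_0=\lambda_1$.) These are partial derivatives of $F_{n-1}$ in $\log v$, and $\lambda_1$ belongs to the larger $v_i$.

By Gram--Schmidt on rows and the Cauchy--Binet formula,
\[F_{n-1}(v)\doteq\E\log\sum_{|J|=n-1}v_J(\det\Xi_J)^2,\]
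where $\Xi_J$ consists of the columns $J$ of a standard Gaussian matrix with $n-1$ rows. This is a symmetric convex function of $\log v$ with partial derivatives in $[0,1]$. Hence $0\le\lambda_0\le\lambda_1\le1$. The first column of $\bar\Lambda$ is $(1,0,\dots,0)^\tr$, and its other blocks are
\[
\bar\Lambda_{\cQ\cQ}=\lambda_0I+\frac{\lambda_1-\lambda_0}{d-1}\one\one^\tr,\qquad\bar\Lambda_{\cP\cQ}=\rho(1-\lambda_1)\one^\tr .
\]
So $\bar\Lambda$ is sign preserving. \qed

\end{document}
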